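# One Recurrence and One Tile: Short Proofs for Restricted Combinatorial Auctions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Rothkopf, Pekeč and Harstad classified several families of permitted bids by whether the winners of a combinatorial auction can be computed efficiently. Their hardest geometric case, NP-completeness for 2×2 blocks of a grid, rests on a quoted theorem proved from planar satisfiability. We prove it directly from vertex cover by repeating one 4×4 tile, using only bids of 0 and 1. The same argument covers bids on at most three assets and reproves the quoted theorem. We also derive their results for nested, interval, circular, large and mutually crossing combinations from one recurrence and enumeration, within the original time bounds. Their results that allow arbitrary pairs amount to weighted matching, and we do not simplify those.

## 1 Introduction

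A seller of many assets may want to accept bids on packages, because neighboring tracts or licenses can be worth more together than apart. The seller must then choose nonoverlapping bids of greatest total value. How hard this is depends on which packages the rules permit.

Rothkopf, Pekeč and Harstad [13] mapped out the answer. Their report does not single out one theorem. Its main result is a classification: nested packages, intervals and several related structures are manageable, while triples and 2×2 blocks are not, unless P = NP. We state this classification, apart from the case of pairs, as Theorem 1.

The manageable cases in Theorem 1 were already elementary, and we only consolidate them. The difficulty lies in the 2×2 case, for which [13] quotes Berman et al. [2]. Our contribution is a short proof of that case. It needs no planarity, no routing of wires, no variable or clause gadgets and no weights. One table gives the construction, five small pictures verify one direction, and two inductions verify the other.

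The only outside fact used for Theorem 1 is the NP-completeness of vertex cover. The case of arbitrary pairs is equivalent to maximum-weight matching, for which we have no simpler proof. Section 5 records how it fits in.

## 2 Additional Background – Earlier Proofs

Packing 2×2 squares was shown to be hard by Fowler, Paterson and Tanimoto [4] and by Berman et al. [2]. Both build wires and clause gadgets. The first proof adds crossover gadgets, and the second starts from planar 3-SAT. Abrahamsen and Stade [1] prove a stronger result, for regions without holes, from monotone planar 3-SAT. Ishibashi, Yoshinaka and Shinohara [6] give another proof from a planar monotone variant of SAT.

The closest construction is that of Nguyen et al. [11], who encode weighted independent set in the conflict graph of 2×2 squares. They use a lattice of crossing wires, with weighted gadgets for copying, crossing, and crossing with an edge. A later unweighted version, described in [9], uses gadgets found by computer search.

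We borrow several ideas. Counting squares by cells they must cover, and letting a horizontal and a vertical "push" cross independently, both appear in [1]. Our four central squares and their neighbors form essentially the crossing of [11]. One-way propagation through a grid is used by Marx [10] and by Hu et al. [5]. Repeating a constraint more often than the budget allows it to be violated is a standard device.

What appears to be new is the way the input is encoded. One extra square lets a vertical push end at a crossing, and a tilt of the lattice makes all crossings translates of one tile. The crossings then do all the work.

On the manageable side, our recurrence is the usual one for weighted intervals [13, 14]. That nested families can be ordered into intervals is folklore; Nisan [12] treats both classes by linear programming. The enumerations for circles, large combinations and crossing families follow [13].

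## 3 Formulation of the Problem

Let $X$ be a set of $n$ assets and $\mathcal B$ a family of nonempty **allowed combinations**. Each $B\in\mathcal B$ has a highest bid $w(B)\ge 0$. An **outcome** is a collection of pairwise disjoint members of $\mathcal B$, and its revenue is the sum of their bids. An outcome of greatest revenue is **optimal**. Additions and comparisons of bids take unit time. We write $[n]=\{1,\dots,n\}$.

The numbers in brackets below identify the corresponding statements of [13].

**Theorem 1**

**(a)** [Theorem 3] *If any two members of $\mathcal B$ are disjoint or nested, an optimal outcome can be found in $O(n|\mathcal B|)$ time, which is $O(n^2)$.*

**(b)** [Theorem 7, Corollary 8] *Fix $k>0$ and let $\mu$ be a finite measure on $X$. Call $B$ large if $\mu(B)>\mu(X)/k$. Let $\mathcal B$ consist of the singletons and the large sets, and let $S$ be the list of large sets with positive bids. An optimal outcome can be found in $O(n|S|^k)$ time, or $O(n)$ if $S$ is empty.*

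**(c)** [Theorem 10, Corollary 11] *An optimal outcome can be found in $O(n^2)$ time if $\mathcal B$ consists of intervals of a linear order on $X$, and in $O(n^3)$ time if it consists of arcs of a cyclic order.*

**(d)** [Theorem 13] *Let $\mathcal B$ consist of the singletons and families $\mathcal F_1,\dots,\mathcal F_q$, where sets from different families always intersect. For each $i$, take an optimal outcome using only $\mathcal F_i$ and singletons. The best of these $q$ outcomes is optimal.*

**(e)** [Theorems 12 and 6] *Deciding whether a given revenue can be reached is NP-complete when $\mathcal B$ consists of the 2×2 blocks of a square grid, and also when it consists of the sets of at most three assets. Both statements hold with all bids in $\{0,1\}$.*

The only algorithm we need is the following.

**Observation 2** *If $X=[n]$ and $\mathcal B$ consists of intervals given by their endpoints, an optimal outcome can be found in $O(n+|\mathcal B|)$ time.*

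**Proof:** Let $W(r)$ be the greatest revenue obtainable from assets $1,\dots,r$, with $W(0)=0$. In an outcome on these assets, $r$ is either unsold or is the right end of an interval. Hence
$$W(r)=\max\Big(\{W(r-1)\}\cup\{W(l-1)+w([l,r]) : [l,r]\in\mathcal B\}\Big).$$
Group the intervals by right endpoint and evaluate this for $r=1,\dots,n$. Each interval is examined once. Tracing back the maximizing choices gives the outcome. ∎

## 4 Nested Structures

A nested family needs no algorithm of its own, because sorting the assets turns it into a family of intervals.

**Proof of Theorem 1(a):** List the combinations $B_1,B_2,\dots$ by nonincreasing size. Give each asset the binary string whose $i$th bit records membership in $B_i$. Radix sort these strings lexicographically, in $O(n|\mathcal B|)$ time.

Every set before $B_i$ in the list contains $B_i$ or misses it. So the assets of $B_i$ share their first $i$ bits, and any asset with that prefix lies in $B_i$. Strings with a common prefix are consecutive, so $B_i$ is an interval. Apply Observation 2.

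Finally, $|\mathcal B|<2n$. Indeed, after adding $X$ and the singletons, the inclusion tree has $n$ leaves and every other node has at least two children. ∎

## 5 Cardinality-Based Structures

Few large combinations can win together, so we can try every possibility.

**Proof of Theorem 1(b):** By additivity of $\mu$, an outcome contains fewer than $k$ large sets. Those with zero bids can be discarded. Enumerate the subfamilies of $S$ with fewer than $k$ members; for nonempty $S$ there are $O(|S|^k)$ of them. For each, check disjointness and sell the remaining assets singly, in $O(n)$ time. Keep the best result. ∎

For pairs we repeat the argument of [13]. A maximum-weight matching in a graph on $N$ vertices can be found in $O(N^3)$ time [3, 8]. Represent an allowed pair by an edge, and an allowed singleton by an edge to a new vertex. Outcomes are then matchings, which gives the $O(n^3)$ bound of [13, Theorem 5]. Using matching in place of single sales in the proof above gives the $O(n^3|S|^k)$ bound of [13, Theorem 9]. Here the cited algorithm does the work, and Theorem 1 does not depend on it.

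Triples are handled together with 2×2 blocks in the next section.

## 6 Geometry-Based Structures

**Proof of Theorem 1(c) and (d):** A line has $O(n^2)$ intervals, so Observation 2 gives the first bound in (c). On a circle, take any nonempty outcome and cut just before the first asset of one of its arcs. All its arcs become intervals. It therefore suffices to solve the line problem for each of the $n$ cuts and keep the best answer.

In (d), an outcome cannot use sets from two different families, so it is feasible for one of the $q$ restricted problems. ∎

For example, the rows and the columns of a grid are two families as in (d), and each restricted problem is nested.

We turn to (e). The **vertex cover** problem gives a graph $G$ and an integer $K$, and asks whether some set of at most $K$ vertices meets every edge. It is NP-complete [7]. Let $G$ have vertex set $[p]$ and at least one edge, and let $0\le K\le p$. Write a list $e_1,\dots,e_m$ in which each edge occurs exactly $K+1$ times.

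Each vertex will have a row of tiles and each $e_j$ a column. Every column is pushed from below and cannot overflow at the top. The push can be absorbed only in the row of an endpoint of $e_j$, and preparing a row to absorb pushes costs one square.

Assets are cells of $\mathbb Z^2$. For integers $i,j$ define the **tile** in row $i$ and column $j$ by
$$T_{ij}=\{0,1,2,3\}^2+i\,(1,4)+j\,(4,-1).$$
Give cell $(x,y)$ the **label** $x+4y \bmod 17$. Both translations preserve labels, and the sixteen cells of a tile have different labels. Hence the tiles are pairwise disjoint.

Figure 1 names some cells in the local coordinates of a tile. The cell $l'$ is the $l$ of the right neighbor $T_{i,j+1}$. The cell $d'$ is the $d$ of the upper neighbor $T_{i+1,j}$.

```
y=4            d'
y=3    .   .   v   .
y=2    .   u   z   .
y=1    l   c   r   h
y=0    .   d   .   .   l'
      x=0  1   2   3   4
```
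*Figure 1: A tile and two cells of its neighbors.*

With each tile we associate nine 2×2 squares. In each square we mark two or three cells as its **key**.

| Square | Lower left cell | Key |
|---|---|---|
| $C_{00}$ | $(0,0)$ | $c,l,d$ |
| $C_{10}$ | $(1,0)$ | $c,r,d$ |
| $C_{01}$ | $(0,1)$ | $c,l,u$ |
| $C_{11}$ | $(1,1)$ | $c,r,z$ |
| $H_0$ | $(2,0)$ | $h,r$ |
| $H_1$ | $(3,0)$ | $h,l'$ |
| $V_0$ | $(1,2)$ | $v,u,z$ |
| $V_1$ | $(1,3)$ | $v,d'$ |
| $E$ | $(2,2)$ | $v,z$ |

Each tile $T_{ij}$ with $i\in[p]$ and $j\in[m]$ **offers** its nine squares, with these exceptions:

- $C_{00}$ and $C_{01}$ are withheld in column 1.
- $C_{00}$ and $C_{10}$ are withheld in row 1.
- $V_1$ is withheld in row $p$.
- $E$ is withheld unless $i$ is an endpoint of $e_j$.

Put $M=3pm-K$.

**Theorem 3** *The following are equivalent:*

*(i) $G$ has a vertex cover of at most $K$ vertices.*

*(ii) Some $M$ offered squares are pairwise disjoint.*

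*(iii) Some $M$ offered squares have pairwise disjoint keys.*

**Proof:** (i) ⇒ (ii). Let $A$ be such a cover, and choose $a_j\in A\cap e_j$ for each $j$. In tile $T_{ij}$, put $s=0$ if $i\in A$ and $s=1$ otherwise. Put $t=1$ if $i\le a_j$ and $t=0$ otherwise. Select $C_{st}$, $H_s$ and $V_t$, but take $E$ in place of $V_1$ when $i=a_j$.

Only $H_1$ and $V_1$ leave their tile. A selected $H_1$ covers cells $(0,1),(0,2)$ of the right neighbor. That neighbor also has $s=1$, or lies beyond column $m$ and is otherwise empty. A selected $V_1$ covers cells $(0,0),(1,0)$ of the upper neighbor. That neighbor has $t=1$, because $V_1$ is selected only when $i<a_j$. So each of the $pm$ tiles is occupied as in one of the pictures of Figure 2, and no cell is used twice.

```
s=0,t=0    s=1,t=0    s=0,t=1    s=1,t=1    i=a_j

. V V .    . V V .    . V V .    . V V .    . . E E
. V V .    > V V .    C C . .    > C C .    C C E E
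C C H H    > C C H    C C H H    > C C H    C C H H
C C H H    . C C H    ^ ^ H H    ^ ^ . H    ^ ^ H H
```
*Figure 2: The five cases. The marks > and ^ show cells that the left and lower neighbors may cover.*

All $3pm$ selected squares are offered, except for the $|A|$ squares $C_{0t}$ in column 1. At least $M$ remain.

(ii) ⇒ (iii). Each key lies in its square.

(iii) ⇒ (i). Every key contains the $c$, $h$ or $v$ of its tile. So a tile contributes at most one $C$, at most one $H$, and at most one of $V_0,V_1,E$. Call a tile **full** if it contributes three squares. At most $K$ of the $pm$ tiles are not full. Let $A$ be the set of rows containing such a tile, so that $|A|\le K$.

*In a row outside $A$, every tile uses $C_{10}$ or $C_{11}$.* This holds in column 1, where the other two are withheld. Either key contains $r$, which excludes $H_0$. The tile is full, so it uses $H_1$. That takes the $l$ of the right neighbor and excludes $C_{00}$ and $C_{01}$ there. The claim follows by induction.

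Suppose an edge $e$ misses $A$. One of its $K+1$ columns consists entirely of full tiles.

*Every tile of this column uses $V_1$, together with $C_{01}$ or $C_{11}$.* The tile in row 1 uses $C_{01}$ or $C_{11}$, since the other two are withheld. Either key contains $u$ or $z$, which excludes $V_0$. If $E$ is offered in the tile, its row is an endpoint of $e$ and so lies outside $A$. The tile then uses $C_{11}$, which takes $z$ and excludes $E$. Being full, the tile must use $V_1$. That takes the $d$ of the upper neighbor and excludes $C_{00}$ and $C_{10}$ there. The claim follows by induction.

But $V_1$ is withheld in row $p$. This contradiction shows that $A$ is a vertex cover. ∎

**Proof of Theorem 1(e):** Both problems are in NP, since an outcome can be checked directly. After a translation, the construction fits in a square grid of side $O(p+m)$, and it takes polynomial time to write down.

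For 2×2 blocks, bid 1 on the offered squares and 0 on all others. For sets of at most three assets, bid 1 on the keys of the offered squares and 0 on all others. By Theorem 3, in either auction revenue $M$ can be reached exactly when $G$ has a vertex cover of at most $K$ vertices. ∎

This completes the proof of Theorem 1. The theorem that [13] quotes from [2] restricts the instances further: the usable squares must be all those inside a given region. Our construction gives this too.

**Corollary 4** *Given a list $R$ of cells of a square grid and an integer $M$, deciding whether $R$ contains $M$ disjoint 2×2 blocks is NP-complete.*

**Proof:** Let $R$ be the union of the offered squares. By Theorem 3, it suffices to show that each block $Q\subseteq R$ contains the key of an offered square.

If the lower left cell of $Q$ has label $q$, its cells have labels $q,q+1,q+4,q+5$. No offered square covers label 12 or 16, so $q\notin\{7,8,11,12,15,16\}$. In each remaining case $Q$ contains a cell labelled 5, 7 or 14. Such a cell of $R$ is the $c$, $h$ or $v$ of one of the $pm$ tiles.

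Relative to that tile, $Q$ is one of the nine squares, or $H_0$ moved up one step ($q=6$), or $V_1$ moved right one step ($q=14$). The last two contain the keys of $H_0$ and $V_1$, respectively. The square whose key we have found cannot be withheld, since $Q$ would then contain a cell outside $R$. That cell is $l$ in column 1, $d$ in row 1, $d'$ in row $p$, or $(3,3)$ in the case of $E$. ∎

## 7 Concluding Remarks

Apart from pairs, the manageable structures considered here are tractable because their outcomes can be laid out on a line, possibly after enumerating some choices. Two-dimensional blocks are hard because four positions of one square can carry a horizontal and a vertical constraint at once, and one further square can couple the two. For an auction designer, this means that restricting bids to small, identical blocks of adjacent tracts does not by itself make the auction manageable, even when all positive bids are equal.
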